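# Population-Independent Regret for Strongly Monotone Online Aggregative Games Over Time-Varying Unbalanced Digraphs

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper considers strongly monotone online aggregative games with $N$ players and $T$ rounds over time-varying unbalanced digraphs. The games are fixed in advance, and each player learns its own cost function after acting. Existing push-sum bounds have constants that can be exponential in $N$. For games with local set constraints only, we give a randomized algorithm under which each player has expected dynamic regret $\mathcal O(D(1+V))$. Here $D$ is a known bound on the flooding time, and $V$ bounds the player's own and the root-mean-square equilibrium path lengths. The constant is independent of $N$, no out-degrees are used, and for fixed dimensions the messages have $\mathrm{polylog}(NT)$ bits. This regret is optimal even among algorithms with unlimited messages. For time-varying coupled constraints with a uniform Slater margin and known $V$, a second algorithm bounds the expected population-averaged regret and violation by $\mathcal O(D^{1/4}T^{3/4}+(DV)^{1/5}T^{4/5})$, with no cancellation between rounds. In large populations, this rate is optimal up to logarithmic factors among algorithms with polylogarithmic messages and no out-degree information.**

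## I. INTRODUCTION

Aggregative games (AGs) describe markets, power grids and congested networks, in which a player is affected by the others only through a population average. Their main attraction is scale. A player needs one low-dimensional statistic, however many competitors it has.

In online games the costs and constraints change, and the players try to follow a moving generalized Nash equilibrium (GNE). Distributed methods have been developed for undirected or balanced networks (see [2], [3], [4]). A central learner facing smooth, strongly convex or strongly monotone problems has error bounds that are linear in the path length of the solutions (see [5], [6]).

Zuo and Deng [1] introduced online AGs over time-varying unbalanced digraphs and treated them with push-sum [7]. With the best stepsizes, the regret bound stated there is $\mathcal O(T^{5/6}(1+V_T)^{1/6})$, where $V_T$ is the path length. Stochastic costs are considered in [8]. The constants in [1] contain inverse powers of the smallest push-sum weight, which is only guaranteed to be at least $N^{-NB}$ on $B$-connected graphs. Moreover, push-sum requires a sender to know how many players hear it, which a one-way link does not reveal. For offline optimization, this last requirement is addressed in [9].

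It is therefore natural to ask what such a network really costs a large population. If information crosses the network in $D$ rounds, the players can flood all $N$ cost functions and obtain regret $\mathcal O(D(1+V_T))$, but this gives up the benefit of aggregation. With short messages there is an apparent obstacle. Randomized averaging without out-degrees uses about $\varepsilon^{-2}$ samples for accuracy $\varepsilon$ [10], [11], and this order is necessary for the related problem of counting [12]. If the average is sampled afresh over windows of $k$ floods, the mean square error is of order $1/k$ and the lag is of order $k$. No fixed window then gives a bound that is linear in the path length.

This paper shows that the obstacle disappears when the players are coupled through their costs, and that it persists when they are coupled through constraints. The contributions, all for strongly monotone games, are as follows.

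- **Local constraints.** Each player has expected regret $\mathcal O(D(1+V))$, using polylogarithmic messages and knowing neither out-degrees nor $V$ (Theorem 1). No algorithm does better in order, even with unlimited messages (Theorem 3). Under the connectivity assumption of [1], the worst-case network factor is thus $\Theta(NB)$. If $D$ is unknown, an additive term $\mathcal O(D\log D)$ suffices (Corollary 1).
- **Coupled constraints.** Under a uniform Slater condition and with $D,V$ known, the expected average regret and violation are $\mathcal O(D^{1/4}T^{3/4}+(DV)^{1/5}T^{4/5})$, uniformly in $N$ (Theorem 2). The multipliers may vary arbitrarily. If rounds may not cancel each other, this is optimal up to a factor $b^{1/4}$ for $b$-bit algorithms without out-degree information, once $N$ exceeds a constant times $bT/D$ (Theorem 4).

The first result has two ingredients. The players sample *changes* of the aggregate at all dyadic time scales, which makes the total squared estimation error linear in the path length. Each player then responds lazily, so that its regret depends on the estimation error only through its square.

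Several tools are borrowed. Sampling by flooding random ranks appears in [13]. Sampling differences at several scales is the idea of multilevel Monte Carlo [14] and of the data structures in [15], [16]. The lazy response is Sellke's chasing algorithm [17]. The second algorithm combines stochastic saddle-point iterations [18] with the estimator of [19].

Section II gives the preliminaries and the problem. Section III presents the algorithms and the bounds. Section IV discusses an example, and Section V concludes.

## II. PRELIMINARIES AND FORMULATION

### A. Preliminaries

*a) Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $P_X$ is the projection onto $X$, and $[\cdot]_+$ is the positive part. For $x=col(x^1,\dots,x^N)$ we write
$$\bar x=\frac1N\sum_i x^i,\qquad \langle x,y\rangle_N=\frac1N\sum_i\langle x^i,y^i\rangle,\qquad \|x\|_N^2=\langle x,x\rangle_N .$$

*b) Graphs:* A sequence of digraphs $\mathcal G_t$ has *flooding time at most $D$* if, in any $D$ consecutive rounds, a message can be relayed from any player to any other, using at most one edge per round. The sequence is *$B$-connected* if the union of any $B$ consecutive graphs is strongly connected, as assumed in [1]. In that case the set of informed players grows every $B$ rounds, so $D=(N-1)B$ is valid.

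*c) Chasing convex functions:* We use the following published result.

**Lemma 1** (see [17, Theorem 1.1]): Fix $w_0\in\mathbb R^n$. There is a deterministic online rule that receives convex functions $c_t:\mathbb R^n\to[0,\infty)$, outputs $w_t$ after seeing $c_t$, and satisfies
$$\sum_{t=1}^T\big(c_t(w_t)+\|w_t-w_{t-1}\|\big)\le(n+1)\sum_{t=1}^T\big(c_t(w'_t)+\|w'_t-w'_{t-1}\|\big)$$
for every sequence $w'_t$ with $w'_0=w_0$.

### B. Problem Formulation

In round $t\le T$, player $i$ chooses $x_t^i\in\Omega_i\subset\mathbb R^n$. It then learns its functions $J_t^i$ and $g_t^i$ and broadcasts one message to its out-neighbors in $\mathcal G_t$. The game of round $t$ is
$$\min_{x^i\in\Omega_i}\ f_t^i(x)=J_t^i(x^i,\sigma(x))\quad\text{s.t.}\quad \bar g_t(x):=\frac1N\sum_{j}g_t^j(x^j)\le0_m, \tag{1}$$
where $\sigma(x)=\frac1N\sum_j\psi_j(x^j)\in\mathbb R^d$. The games and graphs are fixed before play starts, and the players know $N$, $T$ and the constants below. Define
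$$G_t^i(y,s)=\nabla_1J_t^i(y,s)+\tfrac1N\nabla\psi_i(y)^T\nabla_2J_t^i(y,s).$$
The pseudo-gradient $F_t(x)$ has blocks $G_t^i(x^i,\sigma(x))$. Let $\Omega=\Omega_1\times\dots\times\Omega_N$.

**Assumption 1:** Each $\Omega_i$ is nonempty, convex and compact, with diameter at most $r$. Each $\psi_i$ is continuously differentiable, and on $\Omega_i$ it is $l_\psi$-Lipschitz with values in $\mathcal B=\{s:\|s\|\le B_\psi\}$.

**Assumption 2:** Each $J_t^i$ is continuously differentiable, and $G_t^i(y,\cdot)$ is $l$-Lipschitz on $\mathbb R^d$. On $\Omega$, the map $F_t$ is $\mu$-strongly monotone and its blocks have norm at most $C_f$.

**Assumption 3:** The flooding time is at most $D$, where $1\le D\le T$.

**Assumption 4** (for coupled constraints): The components of $g_t^i$ are convex and differentiable, with $\|g_t^i\|\le B_g$ and $\|\nabla g_t^i\|\le C_g$ on $\Omega_i$. There is $\varsigma>0$ such that, for each $t$, some $x\in\Omega$ satisfies $\bar g_t(x)\le-\varsigma1_m$.

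Throughout, $C$ denotes constants that depend only on $r,l_\psi,B_\psi,l,\mu,C_f$ and, when Assumption 4 is used, on $B_g,C_g,\varsigma$. Message sizes are stated for fixed values of these constants and of $d,m$.

Let $x_t^*$ be the variational GNE, i.e., the unique solution of the variational inequality for $F_t$ on the feasible set of (1). Without coupled constraints it is the Nash equilibrium. Under Assumption 4, the KKT conditions and convexity give $\lambda_t\ge0$ such that
$$\langle F_t(x_t^*),x-x_t^*\rangle_N\ge-\lambda_t^T\bar g_t(x),\qquad x\in\Omega. \tag{2}$$
Inserting a Slater point shows that $\|\lambda_t\|\le\Lambda:=C_fr/\varsigma$.

The individual and root-mean-square path lengths are
$$V_T^i=\sum_{t<T}\|x_{t+1}^{i*}-x_t^{i*}\|,\qquad \bar V_T=\sum_{t<T}\|x_{t+1}^*-x_t^*\|_N .$$
The path length $V_T$ of [1] is at least as large as both $V_T^i$ and $\sqrt N\,\bar V_T$. As in [1], the dynamic regret and the constraint violation are
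$$Reg_i(T)=\sum_{t=1}^T\big(f_t^i(x_t^i,x_t^{-i*})-f_t^i(x_t^*)\big),\qquad Rg(T)=N\Big\|\Big[\sum_{t=1}^T\bar g_t(x_t)\Big]_+\Big\|.$$
We also use the tracking error $Err(T)=\sum_t\|x_t-x_t^*\|_N$ and a loss in which rounds cannot cancel:
$$\mathcal L(T)=\sum_{t=1}^T\Big(\frac1N\sum_i\big[f_t^i(x_t^i,x_t^{-i*})-f_t^i(x_t^*)\big]_++\big\|[\bar g_t(x_t)]_+\big\|\Big).$$
The gradient bounds give
$$\mathcal L_0(T):=\frac1N\Big(\sum_i[Reg_i(T)]_++Rg(T)\Big)\le\mathcal L(T)\le(C_f+C_g)Err(T). \tag{3}$$

**Definition 1:** In a *$b$-bit broadcast algorithm*, every message has $b$ bits. A player's decisions and messages may depend on its index, its own functions revealed so far, the messages it has received together with their senders, and private or shared random bits. It is not told which players, or how many, hear it.

## III. MAIN RESULTS

### A. Distributed Online Learning Algorithm Design

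Time is divided into *epochs* of $D$ rounds. The players communicate only through *polls*, each of which takes one epoch. Several independent polls may run in parallel.

In a poll of $v=col(v^1,\dots,v^N)$, player $i$ rounds $v^i$ at random and without bias to a grid, with error of norm at most $1/T$. It attaches a uniform random rank in $[0,1]$ to form a *record*. In each round it broadcasts the record of least rank that it has seen.

**Lemma 2:** Under Assumption 3, all players end the epoch with the same vector $\mathrm{Poll}(v)$. Conditionally on the past,
$$\mathbb E\,\mathrm{Poll}(v)=\bar v,\qquad \mathbb E\|\mathrm{Poll}(v)-\bar v\|^2\le\|v\|_N^2+T^{-2}.$$
The same holds for any subset of the coordinates.

*Proof:* The record of least rank is never discarded, so it reaches everyone. Its owner is uniformly distributed and independent of the rounding. ∎

We analyze real ranks. Truncating them to $\mathcal O(\log(NT))$ bits changes the run only if two truncated ranks in some poll coincide, which has probability at most $1/T$. All criteria are at most $CT$, so this adds a constant to their expectations. A record therefore has $\mathcal O(\log(NT))$ bits.

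For $j\ge0$ and $q\ge1$, *block* $(j,q)$ consists of the epochs $(q-1)2^j+1,\dots,q2^j$. For $q\ge0$ put
$$a(j,q)=(q-1)2^j+1,\qquad a'(j,q)=a(j+1,\lfloor q/2\rfloor).$$
Both algorithms keep auxiliary points $y_k^i\in\Omega_i$. We write $v_k^i=\psi_i(y_k^i)$ for $k\ge1$ and $v_k^i=0$ for $k\le0$.

---

**Algorithm 1** Multiscale Polling With Lazy Response (no coupled constraints)

**Parameters:** $L=\lfloor\log_2T\rfloor+1$, $\ \eta=\min\{1/\mu,\ \mu/(2l^2l_\psi^2)\}$, $\ M=\lceil18L/(\eta\mu)\rceil$.

**Initialization:** $y_1^i,w_0^i\in\Omega_i$, $\ \hat\sigma_0=0$, $\ \Delta_{j,0}=0$.

**for** epochs $k=1,\dots,\lceil T/D\rceil$ **do**

1. For each $j=0,\dots,L-1$, with $q=\lceil k/2^j\rceil$, run $M$ polls of $v_{a(j,q)}-v_{a'(j,q)}$. When block $(j,q)$ ends, let $\Delta_{j,q}$ be the mean of its $M2^j$ outcomes.

2. In each round $t$ of the epoch, play $x_t^i=P_{\Omega_i}[w_{t-1}^i]$. After $J_t^i$ is revealed, set
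$$\hat s_t^i=P_{\mathcal B}\big[\hat\sigma_{k-1}-v_{k-1}^i/N\big],\qquad \hat\varphi_t^i(y)=J_t^i\big(y,\hat s_t^i+\psi_i(y)/N\big). \tag{4a}$$
Let $c_t^i$ be the largest convex 1-Lipschitz function on $\mathbb R^n$ that is at most $\frac2{C_f}(\hat\varphi_t^i-\min_{\Omega_i}\hat\varphi_t^i)$ on $\Omega_i$. Obtain $w_t^i$ by giving $c_t^i$ to the rule of Lemma 1.

3. At the end of the epoch, set
$$\hat\sigma_k=\sum_{j=0}^{L-1}\Delta_{j,\lfloor k/2^j\rfloor}, \tag{4b}$$
and take a solution of
$$y_{k+1}^i=P_{\Omega_i}\big[y_k^i-\eta\,G_{kD}^i(y_{k+1}^i,\hat\sigma_k)\big]. \tag{4c}$$

**end for**

---

Equation (4c) has a solution by Brouwer's theorem. The function $c_t^i$ is the supremum of all functions with the stated properties, and it is nonnegative because the zero function is one of them. Steps 2 and 3 are local computations in dimension $n$. A message contains $LM=\mathcal O(\log^2T)$ records.

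---

**Algorithm 2** Polled Primal-Dual Method (coupled constraints)

**Parameter:** an integer $K$ with $1\le K\le T/D$. Phase $p$ lasts $K_p=\min\{2^{p-1},K\}$ epochs. Let $U=\{u\in\mathbb R^m_+:\|u\|\le\Lambda\}$. Play arbitrarily in phase 1.

**for** phases $p=1,2,\dots$ **do**

1. Let $G^i,g^i$ be the data of the first round $\tau_p$ of the phase. Set $\gamma=K_p^{-1/2}$, $y_1^i\in\Omega_i$, $u_1=0$ and $\hat\sigma_0=0$.

2. In the epochs $k=1,\dots,K_p$ of the phase, compute
$$(\pi_k,\hat g_k)=\mathrm{Poll}\big((v_k^i-(1-\gamma)v_{k-1}^i,\ g^i(y_k^i))_{i}\big), \tag{5a}$$
$$\hat\sigma_k=P_{\mathcal B}[(1-\gamma)\hat\sigma_{k-1}+\pi_k], \tag{5b}$$
$$y_{k+1}^i=P_{\Omega_i}\big[y_k^i-\gamma\big(G^i(y_k^i,\hat\sigma_k)+\nabla g^i(y_k^i)^Tu_k\big)\big], \tag{5c}$$
$$u_{k+1}=P_U[u_k+\gamma\hat g_k]. \tag{5d}$$

3. Throughout phase $p+1$, play $\tilde y_p^i=K_p^{-1}\sum_{k=1}^{K_p}y_k^i$.

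**end for**

---

A message of Algorithm 2 is a single record of $d+m+1$ numbers, as many as the algorithm of [1] sends.

### B. Performance Analysis

We begin with Algorithm 1. For the analysis, repeat the last game until the last epoch is complete. Define
$$z_k=x_{kD}^*,\qquad e_k=\|y_k-z_k\|_N,\qquad \epsilon_k=\|\hat\sigma_k-\sigma(y_k)\|,$$
and let $Q=\sum_k\mathbb Ee_k^2$ and $S=\sum_k\mathbb E\epsilon_k^2$, with sums over all epochs. Sampling noise moves the points $y_k$, and their movement creates further sampling noise. The next two lemmas bound the two halves of this loop.

**Lemma 3:** Under Assumptions 1–3,
$$S\le\frac LM\big(B_\psi^2+1+9l_\psi^2Q+6l_\psi^2r\bar V_T\big).$$

*Proof:* See Appendix A. ∎

**Lemma 4:** Under Assumptions 1–3 and without coupled constraints,
$$\eta\mu\,Q\le2r^2+4r\bar V_T+S/l_\psi^2 .$$

*Proof:* See Appendix B. ∎

When an equilibrium lies on the boundary of $\Omega_i$, regret can be of first order in the decision error. The next lemma shows that the estimation error nevertheless enters only quadratically. Let $s_t^i=\frac1N\sum_{j\ne i}\psi_j(x_t^{j*})$.

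**Lemma 5:** Under Assumptions 1–2 and without coupled constraints, Step 2 of Algorithm 1, run with any sequence $\hat s_t^i$, gives
$$Reg_i(T)\le(n+1)C_f(r+V_T^i)+\frac{2(n+2)l^2}{\mu}\sum_{t=1}^T\|\hat s_t^i-s_t^i\|^2 .$$

*Proof:* See Appendix C. ∎

**Theorem 1:** Suppose Assumptions 1–3 hold and there are no coupled constraints. Algorithm 1 is a broadcast algorithm with $\mathcal O(\log^2T\,\log(NT))$-bit messages, and
$$\mathbb E\max_i\big\{Reg_i(T)-(n+1)C_fV_T^i\big\}\le C\,nD(1+\bar V_T), \tag{6}$$
$$\mathbb E\,Err(T)\le C\sqrt{nDT(1+\bar V_T)}. \tag{7}$$

*Proof:* Since $L/M\le\eta\mu/18$, Lemma 3 gives $S/l_\psi^2\le\eta\mu Q/2+C(1+\bar V_T)$. The sum $Q$ is finite, so substituting into Lemma 4 yields $Q+S\le C(1+\bar V_T)$.

Let $t$ lie in epoch $k+1$, where $k\ge1$. Because $s_t^i\in\mathcal B$,
$$\|\hat s_t^i-s_t^i\|\le\epsilon_k+\frac{l_\psi}N\sum_{j\ne i}\|y_k^j-x_t^{j*}\|\le\epsilon_k+l_\psi e_k+l_\psi\|z_k-x_t^*\|_N .$$
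The quantity $\|z_k-x_t^*\|_N^2$ is at most $r$ times the path length between rounds $kD$ and $(k+1)D$. In the first epoch the error is at most $B_\psi$. Hence
$$\mathbb E\sum_t\max_i\|\hat s_t^i-s_t^i\|^2\le DB_\psi^2+3D\big(S+l_\psi^2Q+l_\psi^2r\bar V_T\big)\le CD(1+\bar V_T). \tag{8}$$
Lemma 5 now gives (6).

By (13) in Appendix C, $\frac\mu2\sum_t\|x_t-x_t^*\|_N^2\le\frac1N\sum_iReg_i(T)$. Also $\frac1N\sum_iV_T^i\le\bar V_T$. Thus (7) follows from (6) and the Cauchy–Schwarz inequality. ∎

**Remark 1:** On $B$-connected graphs, (6) gives $\mathbb E\,Reg_i(T)=\mathcal O(V_T^i+NB(1+\bar V_T))$ for fixed $n$. If the $LM$ polls are run one after another, a message is a single record of $d+1$ numbers, and $D$ is replaced by $\mathcal O(D\log^2T)$.

The players can also do without any knowledge of the graphs.

**Corollary 1:** Under the assumptions of Theorem 1, there is a broadcast algorithm that does not use $D$, has $\mathcal O(\log^3T\,\log(NT))$-bit messages, and satisfies (6) with right side $CnD(1+\bar V_T+\log_2D)$.

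*Proof:* Run copies of Steps 1 and 3 with epoch lengths $D'=1,2,4,\dots,2^{\lceil\log_2T\rceil}$. Give every record an independent uniform tag in $\mathbb Z_R$. The *history* of a player in a copy lists the records that it held at the ends of the completed polls.

For each copy, a player also broadcasts the sum of the tags in its history and an alarm bit. It sets the alarm permanently on receiving an alarm or a sum different from its own. It runs Step 2 once, taking $\hat s_t^i$ from the copy with the smallest $D'$ among those for which it has no alarm.

Which records a player holds does not depend on the tags. Two different histories therefore have equal sums with probability $1/R$. With $R$ polynomial in $NT$, no such collision occurs except with probability $1/T$, an event that adds only a constant to the bound. Assume there is no collision.

A copy *fails* when, for the first time, some player ends a poll without the record of least rank. Until then the copy raises no alarm and agrees with the ideal run, in which every poll succeeds. The ideal run satisfies (8) with $D'$ in place of $D$. The copy with $D\le D'<2D$ never fails, so larger copies are never used.

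At a failure, two players have different histories. A relay path between them during the next $D$ rounds contains an edge whose endpoints have different histories, and this raises an alarm. After $D$ more rounds everyone has the alarm. Thus failed copies are used in at most $2D\lceil\log_2D\rceil$ rounds, and in those rounds $\|\hat s_t^i-s_t^i\|\le2B_\psi$.

For the other rounds, sum (8) over the ideal runs with $D'<2D$. Their epoch lengths add up to less than $4D$. Lemma 5 completes the proof. ∎

We turn to coupled constraints.

**Lemma 6:** Under Assumptions 1–4, Algorithm 2 satisfies $\mathbb E\|\tilde y_p-x_{\tau_p}^*\|_N^2\le CK_p^{-1/2}$ for every completed phase $p$.

*Proof:* See Appendix D. ∎

For $V\ge0$ with $D(1+V)\le T$, define
$$K_*=\min\Big\{\frac TD,\Big(\frac T{DV}\Big)^{4/5}\Big\},\qquad \Phi=D^{1/4}T^{3/4}+(DV)^{1/5}T^{4/5},$$
where $K_*=T/D$ if $V=0$. Then
$$K_*\ge1,\qquad K_*DV\le TK_*^{-1/4},\qquad \Phi/2\le TK_*^{-1/4}\le\Phi. \tag{9}$$

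**Theorem 2:** Suppose Assumptions 1–4 hold, $\bar V_T\le V$ and $D(1+V)\le T$. Algorithm 2 with $K=\lfloor K_*\rfloor$ is a broadcast algorithm with $\mathcal O(\log(NT))$-bit messages, and
$$\mathbb E\,\mathcal L_0(T)\le\mathbb E\,\mathcal L(T)\le C\Phi,\qquad \mathbb E\,Err(T)\le C\Phi .$$

*Proof:* For $t$ in phase $p+1$, Lemma 6 gives
$$\mathbb E\|x_t-x_t^*\|_N\le CK_p^{-1/4}+\sum_{s=\tau_p}^{t-1}\|x_{s+1}^*-x_s^*\|_N .$$
Since $t-\tau_p\le2KD$, the last terms sum over $t$ to at most $2KDV$.

Phase 1 contributes at most $Dr$. The first terms with $K_p<K$ contribute a geometric sum of size at most $CDK^{3/4}$, and those with $K_p=K$ contribute at most $CTK^{-1/4}$. As $KD\le T$, we obtain $\mathbb E\,Err(T)\le C(TK^{-1/4}+KDV)$. Now apply (9) and (3). ∎

### C. Lower Bounds

In this subsection, $c,c_0,c_1,C_0,C_1$ are positive absolute constants. All instances have $n=d=1$ and $\psi_i(y)=y$, and they satisfy the relevant assumptions with absolute constants.

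Two of the proofs use the following game without coupled constraints, with parameters $\theta_i\in[-1,1]$:
$$\Omega_i=[-1,1],\qquad J^i(y,s)=\tfrac12\big(1+\tfrac1{2N}\big)y^2-\tfrac12y(\theta_i+s). \tag{10}$$
Here $G^i(y,s)=y-(\theta_i+s)/2$, so $\mu=1/2$ and $x^{i*}=(\theta_i+\bar\theta)/2$. The regret of player $i$ in one round is $\frac12(1-\frac1{2N})(x^i-x^{i*})^2$.

Put $p_0=\lfloor V/2\rfloor+1$, so that $(1+V)/3\le p_0\le1+V$. If the parameters of (10) change at most $p_0-1$ times, then $V_T^i\le V$ and $\bar V_T\le V$.

**Theorem 3:** Let $N\ge2$ and $V\ge0$. Consider any algorithm, even one with unlimited messages that knows all the graphs.

(i) If $D(1+V)\le T$, some instance without coupled constraints has flooding time at most $D$, path lengths $V_T^1,\bar V_T\le V$, and $\mathbb E\,Reg_1(T)\ge cD(1+V)$.

(ii) If $NB(1+V)\le T$, some $B$-connected instance without coupled constraints has $V_T^1,\bar V_T\le V$ and $\mathbb E\,Reg_1(T)\ge cNB(1+V)$.

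*Proof:* For (i), let $\mathcal G_t$ be complete when $D$ divides $t$ and edgeless otherwise. Put $H=D$ and $I=\{2,\dots,N\}$.

For (ii), let $\mathcal G_t$ be a fixed directed cycle when $B$ divides $t$ and edgeless otherwise. Put $H=\lceil N/2\rceil B$, and let $I$ consist of the players whose distance to player 1 is at least $\lceil N/2\rceil$. In both cases $|I|\ge N/3$.

Use (10), with $\theta_i$ equal to a common random sign on $I$ and zero elsewhere. Draw the sign afresh in each of the first $p_0$ intervals of $H$ rounds, and keep it fixed afterwards. Within each of these intervals, the decisions of player 1 are independent of the current sign, while $x^{1*}=\pm|I|/(2N)$. Its expected regret is therefore at least $\frac38\cdot\frac1{36}$ in each of $p_0H$ rounds, and its regret is nonnegative in the others. Some choice of the signs attains at least the average. ∎

The remaining bounds rest on a two-party estimation problem. Let $(X_j,Y_j)$, $j=1,\dots,h$, be independent and uniform on the six pairs
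$$(+,*),\quad(+,+),\quad(*,+),\quad(*,-),\quad(-,-),\quad(-,*). \tag{11}$$
Let $Z_j\in\{\pm1\}$ be the sign that appears in the $j$th pair, and put $\Theta=\sum_jZ_j/(42\sqrt h)$. Let $\mathcal D_h$ be the law of $(X,Y)$ conditioned on $|\Theta|\le1$.

**Lemma 7:** Suppose one party knows $X$, another knows $Y$, and they exchange at most $c_0h$ bits by a deterministic protocol. Then every function $\hat\Theta$ of the transcript satisfies $\mathbb E_{\mathcal D_h}|\hat\Theta-\Theta|\ge c_1$.

*Proof:* See Appendix E. ∎

Lemma 7 is of Gap-Hamming type [20], and the two-hub network below adapts the idea of [12]. In our setting every player must be heard by someone, which excludes the pair $(*,*)$ and makes $X$ and $Y$ dependent. We therefore give a direct proof. It uses the conditioning of [21], and related variance arguments appear in [22].

**Theorem 4:** Let $D\ge2$, $b\ge1$, $V\ge0$, $D(1+V)\le T$ and $N\ge C_1bT/D$. For every $b$-bit broadcast algorithm, each of the following holds on some instance with flooding time at most $D$ and $\bar V_T\le V$.

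(i) Without coupled constraints, $\mathbb E\,Err(T)\ge c\sqrt{DT(1+V)/b}$.

(ii) With two affine coupled constraints, $\mathbb E\,\mathcal L(T)\ge c\,b^{-1/4}\Phi$.

(iii) For a time-invariant game with two affine coupled constraints, $\mathbb E\,\mathcal L_0(T)\ge c\,b^{-1/4}D^{1/4}T^{3/4}$.

*Proof:* We construct random instances. In each case some realization attains at least the average.

*The network.* An integer $K\le2T/D$ is chosen below. Put $h=C_0bK$, where $C_0\ge\max\{16,12/c_0\}$ is an integer. Take $C_1$ large enough that $N\ge2h+2$.

Players 1 and 2 are hubs. From the other players form $h$ groups, each of size $2\lfloor(N-2)/(2h)\rfloor$. The grouped players make up a fraction $\kappa\ge1/4$ of the population.

Cut the horizon into intervals of $KD$ rounds, and draw $(X,Y)\sim\mathcal D_h$ independently for each interval. Members of group $j$ have $\theta_i=Z_j$, and all other players have $\theta_i=0$. Thus $\bar\theta=42\kappa\Theta/\sqrt h$.

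Edges exist only in rounds divisible by $\lfloor D/2\rfloor$. In those rounds they are as follows.

- Everyone hears both hubs, and both hubs hear all ungrouped players.
- Hub 1 hears group $j$ if and only if $X_j\ne*$.
- Hub 2 hears group $j$ if and only if $Y_j\ne*$.

Any $D$ consecutive rounds contain two such rounds, so the flooding time is at most $D$.

*The reduction.* Fix an interval, all earlier draws, and all random bits of the algorithm. The behavior of a non-hub player is determined by its $\theta_i$ and the delivered hub messages. Given these messages, a party knowing $X$ can therefore simulate hub 1 and all non-hub players that hub 1 hears. A party knowing $Y$ can do the same for hub 2.

The delivered hub messages thus form a deterministic protocol. Since $\lfloor D/2\rfloor\ge D/3$, it has at most $6bK$ bits. Append $(X_j,Y_j)$ for one fixed $j$, at a cost of four bits. The transcript then has at most $c_0h$ bits, and it determines $\theta_i$ and all decisions in the interval for every member $i$ of group $j$. By Lemma 7,
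$$\mathbb E|\hat\Theta-\Theta|\ge c_1 \tag{12}$$
whenever $\hat\Theta$ is a function of one grouped player's parameter and its decisions in the interval.

*Part (i).* Use (10) with $K=\lceil T/(Dp_0)\rceil$. There are at most $p_0$ intervals, so $\bar V_T\le V$. For a grouped player, $x_t^{i*}=\theta_i/2+21\kappa\Theta/\sqrt h$, and (12) gives $\mathbb E|x_t^i-x_t^{i*}|\ge21\kappa c_1/\sqrt h$. Average over the players, sum over $t$, and use $K\le6T/(D(1+V))$.

*Part (ii).* Take $K=\lceil K_*\rceil$ and $\delta=h^{-1/4}\le\frac12K^{-1/4}$. Give half of each group the label $\omega_i=1$ and the other half $\omega_i=-1$. Ungrouped players have $\omega_i=0$. Set
$$\Omega_i=[-\tfrac12,\tfrac12],\qquad J^i(y,s)=\tfrac12(y-1)^2,\qquad g_\pm^i(y)=(1\pm\delta\omega_i)y\mp\theta_i/42 .$$
Since $\bar\theta/42=\kappa\delta^2\Theta$, the point with all $x^i=-1/2$ has Slater margin at least $1/4$.

At $x^{i*}=\delta\Theta\omega_i$ both constraints are active. The multipliers $\lambda_\pm=(1\mp\Theta)/2$ are nonnegative and satisfy
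$$x^{i*}-1+\lambda_+(1+\delta\omega_i)+\lambda_-(1-\delta\omega_i)=0 .$$
Hence $x^*$ is the variational GNE. It moves at most $T/(KD)$ times, by at most $2\delta\le K^{-1/4}$ each time. If $K\ge T/D$, it never moves. Otherwise $K\ge(T/(DV))^{4/5}$, and $\bar V_T\le TK^{-5/4}/D\le V$.

For $x\in\Omega$ we have $\bar g_+(x)+\bar g_-(x)=2\bar x$ and $\bar x^*=0$. Therefore $\|[\bar g(x)]_+\|\ge\bar x-\bar x^*$. The cost has slope at most $-1/2$ on $\Omega_i$, so $[f^i(x)-f^i(x^*)]_+\ge\frac12[x^{i*}-x^i]_+$. The identity $|a|=a+2[-a]_+$ then gives
$$\frac1N\sum_i|x^i-x^{i*}|\le\|[\bar g(x)]_+\|+\frac4N\sum_i[f^i(x)-f^i(x^*)]_+ .$$
At $x=x_t$, the left side has expectation at least $\kappa\delta c_1$ by (12). Thus $\mathbb E\,\mathcal L(T)\ge\kappa\delta c_1T/4$, and (9) proves (ii).

*Part (iii).* Use the construction of (ii) with $V=0$, so that there is a single interval. Apply the last display and (12) to $x=\frac1T\sum_tx_t$. The costs are convex and the constraints are affine, so the right side is at most $4\mathcal L_0(T)/T$. ∎

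**Remark 2:** By part (i), the bound (7) is optimal up to logarithmic factors in this regime. Hence (6) cannot be obtained by bounding regret by a multiple of the tracking error, as is done in [1, (10)]. Part (iii) shows that coupled constraints change the problem even for a fixed game. The regret attainable uniformly in $N$ is $\mathcal O(D)$ without them. With them, the average regret plus violation is of order $D^{1/4}T^{3/4}$, up to logarithmic factors.

**Remark 3:** Theorem 4 does not cover algorithms that know their out-degrees, or the limit $T\to\infty$ with $N$ fixed. The term $(DV)^{1/5}T^{4/5}$ is proved necessary for $\mathcal L$, but not for $\mathcal L_0$. The optimality of Theorem 1 rests on Theorem 3 and has none of these restrictions.

## IV. EXAMPLE

This section gives an analytical illustration rather than a simulation. Consider the electricity market of [1] with $N$ wind farms. Farm $i$ chooses an output $y$ in a bounded interval, has $\psi_i(y)=y$, and pays
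$$J_t^i(y,s)=\tilde\gamma_t^iy^2+\tilde\beta_t^iy-(\iota_t-s)y .$$
Suppose the intervals and coefficients are uniformly bounded and $\tilde\gamma_t^i\ge\gamma_0>0$. The Jacobian of $F_t$ is $\mathrm{diag}(2\tilde\gamma_t^i)+(I_N+1_N1_N^T)/N$. Assumptions 1–2 therefore hold with $l=l_\psi=1$ and $\mu=2\gamma_0$, uniformly in $N$.

Let $N\ge4$, and let farm $i$ be heard by itself, by farm 1 and, if $i<N$, by farm $i+1$. With equal outgoing weights, the stationary distribution of push-sum satisfies $\pi_{i+1}=\pi_i/2$ for $2\le i\le N-2$. The infimum of the push-sum weights is thus at most $N2^{3-N}$, and the constants in the bounds of [1] are exponential in $N$.

The flooding time of this network is $N-1$. Without a demand constraint, Theorem 1 gives expected regret $\mathcal O(V_T^i+N(1+\bar V_T))$. On a network with flooding time $\mathcal O(\log N)$, the factor $N$ becomes $\log N$. If total output must cover total demand, Theorem 2 applies whenever mean capacity exceeds mean demand by a fixed margin.

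## V. CONCLUSIONS

This paper has determined how a time-varying unbalanced network affects the regret of strongly monotone online AGs with local constraints. Polylogarithmic broadcast messages achieve expected regret $\Theta(D(1+V))$, the same order as unlimited communication, for any number of players. With coupled constraints, the best population-independent loss $\mathcal L$ of such broadcast algorithms is $D^{1/4}T^{3/4}+(DV)^{1/5}T^{4/5}$, up to logarithmic factors. Whether out-degree information improves this second rate is left open.

## APPENDIX

### A. Proof of Lemma 3

Fix $k$ and put $q_j=\lfloor k/2^j\rfloor$. Then $a(0,q_0)=k$, $a'(j,q_j)=a(j+1,q_{j+1})$ and $a(L,q_L)\le0$. Hence $\sigma(y_k)=\bar v_k$ is the telescoping sum of the terms $\bar v_{a(j,q_j)}-\bar v_{a'(j,q_j)}$, and
$$\hat\sigma_k-\sigma(y_k)=\sum_{j<L}\zeta_{j,q_j},\qquad \zeta_{j,q}:=\Delta_{j,q}-\big(\bar v_{a(j,q)}-\bar v_{a'(j,q)}\big).$$
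Note that $\zeta_{j,0}=0$.

The input of each poll is determined by earlier epochs. By Lemma 2, the errors of the polls are martingale differences and hence orthogonal. Writing $a,a'$ for $a(j,q),a'(j,q)$, we get
$$\mathbb E\epsilon_k^2=\sum_{j<L}\mathbb E\|\zeta_{j,q_j}\|^2,\qquad \mathbb E\|\zeta_{j,q}\|^2\le\frac{\mathbb E\|v_a-v_{a'}\|_N^2+T^{-2}}{M2^j}.$$
Each completed block $(j,q)$ is used for at most $2^j$ values of $k$. Therefore
$$S\le\frac1M\sum_{j<L}\ \sum_{q\ge1}\big(\mathbb E\|v_a-v_{a'}\|_N^2+T^{-2}\big),$$
where $q$ ranges over completed blocks.

Fix $j$. The terms $T^{-2}$ sum to at most 1. For $q=1$ we have $v_{a'}=0$ and $\|v_a\|_N^2\le B_\psi^2$. For $q\ge2$ we have $1\le a'<a$, and
$$\|v_a-v_{a'}\|_N^2\le3l_\psi^2\Big(e_a^2+e_{a'}^2+r\sum_{k=a'}^{a-1}\|z_{k+1}-z_k\|_N\Big).$$
As $q$ varies, each epoch occurs at most once as $a$ and at most twice as $a'$. The range $a',\dots,a-1$ lies inside block $(j+1,\lfloor q/2\rfloor)$, so each $k$ lies in at most two of these ranges. The terms with $q\ge2$ thus have expected sum at most $3l_\psi^2(3Q+2r\bar V_T)$. Summing over the $L$ levels proves the lemma.

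### B. Proof of Lemma 4

Write $y=y_k$, $y^+=y_{k+1}$, $z=z_k$ and $F=F_{kD}$. Let $\hat F$ have blocks $G^i_{kD}(y_{k+1}^i,\hat\sigma_k)$. The projection inequality for (4c) gives
$$\|y^+-z\|_N^2\le e_k^2-\|y^+-y\|_N^2+2\eta\langle\hat F,z-y^+\rangle_N .$$
Since $z$ solves the variational inequality on $\Omega$, strong monotonicity gives $\langle F(y^+),z-y^+\rangle_N\le-\mu\|y^+-z\|_N^2$.

Moreover, $\|\hat F-F(y^+)\|_N\le l(\epsilon_k+l_\psi\|y^+-y\|_N)$. Young's inequality and $2\eta l^2/\mu\le l_\psi^{-2}$ then yield
$$2\eta\langle\hat F-F(y^+),z-y^+\rangle_N\le\eta\mu\|y^+-z\|_N^2+\epsilon_k^2/l_\psi^2+\|y^+-y\|_N^2 .$$
Combining these inequalities,
$$(1+\eta\mu)\|y_{k+1}-z_k\|_N^2\le e_k^2+\epsilon_k^2/l_\psi^2 .$$
All distances in $\Omega$ are at most $r$ in the norm $\|\cdot\|_N$, so $e_{k+1}^2\le\|y_{k+1}-z_k\|_N^2+2r\|z_{k+1}-z_k\|_N$. Summing over $k$ and taking expectations,
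$$(1+\eta\mu)(Q-e_1^2)\le Q+S/l_\psi^2+2(1+\eta\mu)r\bar V_T .$$
The claim follows from $\eta\mu\le1$ and $e_1\le r$.

### C. Proof of Lemma 5

Fix $i$ and omit it from $\hat\varphi_t^i$, $c_t^i$ and $w_t^i$. Let
$$\varphi_t(y)=f_t^i(y,x_t^{-i*})-f_t^i(x_t^*),\qquad \beta_t=\frac{l^2}{\mu}\|\hat s_t^i-s_t^i\|^2 .$$
Strong monotonicity, applied to profiles that differ only in block $i$, shows that $\varphi_t$ is $\mu$-strongly convex on $\Omega_i$. It is also $C_f$-Lipschitz and is minimized at $x_t^{i*}$. Hence
$$\varphi_t(y)\ge\tfrac\mu2\|y-x_t^{i*}\|^2,\qquad y\in\Omega_i. \tag{13}$$

The gradients of $\hat\varphi_t$ and $\varphi_t$ at $y$ are the values of $G_t^i(y,\cdot)$ at $\hat s_t^i+\psi_i(y)/N$ and at $s_t^i+\psi_i(y)/N$. They differ by at most $\sqrt{\mu\beta_t}$. Integrating along a segment, and then using Young's inequality and (13), we get
$$\hat\varphi_t(y)-\hat\varphi_t(x_t^{i*})\ge\varphi_t(y)-\sqrt{\mu\beta_t}\,\|y-x_t^{i*}\|\ge\tfrac12\varphi_t(y)-\beta_t .$$
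Consequently, on $\Omega_i$,
$$\hat\varphi_t(x_t^{i*})-\min_{\Omega_i}\hat\varphi_t\le\beta_t,\qquad \hat\varphi_t-\min_{\Omega_i}\hat\varphi_t\ge\tfrac12\varphi_t-\beta_t. \tag{14}$$

Define $\tilde\varphi_t(w)=\min_{y\in\Omega_i}\{\varphi_t(y)+C_f\|w-y\|\}$ on $\mathbb R^n$. This function is convex and $C_f$-Lipschitz, and it is at most $\varphi_t$ on $\Omega_i$. Since $\|P_{\Omega_i}[w]-y\|\le\|w-y\|$ for $y\in\Omega_i$, we also have $\varphi_t(P_{\Omega_i}[w])\le\tilde\varphi_t(w)$.

By the second inequality in (14), the function $(\tilde\varphi_t-2\beta_t)/C_f$ is admissible in the definition of $c_t$. Thus $\tilde\varphi_t\le C_fc_t+2\beta_t$, and
$$\varphi_t(x_t^i)\le\tilde\varphi_t(w_{t-1})\le C_f\big(c_t(w_t)+\|w_t-w_{t-1}\|\big)+2\beta_t .$$
By the first inequality in (14), $c_t(x_t^{i*})\le2\beta_t/C_f$. Sum over $t$ and apply Lemma 1 with $w'_t=x_t^{i*}$ for $t\ge1$. This gives
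$$Reg_i(T)\le(n+1)\Big(2\sum_t\beta_t+C_f(r+V_T^i)\Big)+2\sum_t\beta_t ,$$
which is the claim.

### D. Proof of Lemma 6

Fix the phase. Write $z=x_{\tau_p}^*$, $\lambda=\lambda_{\tau_p}$, $e_k=\|y_k-z\|_N$ and $\epsilon_k=\|\hat\sigma_k-\sigma(y_k)\|$. Let $\chi_k^i$ be the vector multiplied by $\gamma$ in (5c).

Since $\epsilon_k\le2B_\psi$, we have $\|\chi_k^i\|\le C_f+2lB_\psi+C_g\Lambda$. It follows that $\|v_k^i-(1-\gamma)v_{k-1}^i\|\le C\gamma$ for $k\ge2$. By Lemma 2, the nonexpansiveness of $P_{\mathcal B}$ and $T^{-2}\le\gamma^2$,
$$\mathbb E\epsilon_k^2\le(1-\gamma)\mathbb E\epsilon_{k-1}^2+C\gamma^2,\qquad k\ge2 .$$
Summing and using $K_p\gamma^2=1$ gives $\gamma\sum_k\mathbb E\epsilon_k^2\le C$.

Convexity, $u_k\ge0$ and $\bar g(z)\le0$ imply
$$\frac1N\sum_i\langle\nabla g^i(y_k^i)^Tu_k,\ y_k^i-z^i\rangle\ge u_k^T\bar g(y_k).$$
Together with strong monotonicity and (2), this gives
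$$\langle\chi_k,y_k-z\rangle_N\ge\mu e_k^2-l\epsilon_ke_k+(u_k-\lambda)^T\bar g(y_k).$$

Let $W_k=e_k^2+\|u_k-\lambda\|^2$. As $\lambda\in U$, the updates (5c) and (5d) yield
$$W_{k+1}\le W_k-2\gamma\langle\chi_k,y_k-z\rangle_N+2\gamma(u_k-\lambda)^T\hat g_k+C\gamma^2 .$$
The vector $u_k$ is determined by earlier epochs, and the conditional mean of $\hat g_k$ is $\bar g(y_k)$. The constraint terms therefore cancel in expectation. By Young's inequality,
$$\mathbb EW_{k+1}\le\mathbb EW_k-\gamma\mu\,\mathbb Ee_k^2+\frac{\gamma l^2}{\mu}\mathbb E\epsilon_k^2+C\gamma^2 .$$
Since $W_1\le r^2+\Lambda^2$, summing gives $\gamma\sum_k\mathbb Ee_k^2\le C$. By Jensen's inequality, $\mathbb E\|\tilde y_p-z\|_N^2\le C/(\gamma K_p)=CK_p^{-1/2}$.

### E. Proof of Lemma 7

We work under the unconditioned law until the last step. Let $\Pi$ be the transcript and $W_j=(\Pi,X_{<j},Y_{>j})$. Let $p_j$ be the conditional law of $(X_j,Y_j)$ given $W_j$. The list (11) is a cycle: cyclically consecutive pairs share their first or their second entry, alternately.

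*Step 1: many $p_j$ are spread out.* For a law $p$ of one pair $(X_1,Y_1)$ on (11), put
$$\Gamma(p)=2-\mathsf H_p(Y_1|X_1)-\mathsf H_p(X_1|Y_1),$$
with entropies in bits. Each symbol occurs exactly twice in each position, so $\Gamma\ge0$. Equality forces consecutive pairs to have equal mass, so it holds only for the uniform law. By continuity and compactness, there is $\Gamma_0>0$ such that $\Gamma(p)\ge\Gamma_0$ whenever $\min p\le1/12$. Set $c_0=\Gamma_0/4$.

The pairs are independent, so $\mathsf I(Y_j;W_j|X_j)\le\mathsf I(Y_j;\Pi|X,Y_{>j})$. By the chain rule, the right sides sum to $\mathsf I(Y;\Pi|X)\le c_0h$. Symmetrically, $\sum_j\mathsf I(X_j;W_j|Y_j)\le c_0h$. Furthermore,
$$\mathbb E\,\Gamma(p_j)=\mathsf I(Y_j;W_j|X_j)+\mathsf I(X_j;W_j|Y_j).$$
By Markov's inequality, the events $A_j=\{\min p_j>1/12\}$ satisfy $\sum_j\mathbb P(A_j)\ge h/2$.

*Step 2: orthogonal test functions.* Let $\alpha$ take the values $+1,-1,+1,-1,+1,-1$ along (11). It sums to zero over the pairs with a given first entry, and also over the pairs with a given second entry. The sum over (11) of $\alpha$ times the sign of the pair equals 2.

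Define $\xi_j=\alpha(X_j,Y_j)/p_j(X_j,Y_j)$ on $A_j$, and $\xi_j=0$ elsewhere. Then
$$\mathbb E[\xi_j|W_j,X_j]=\mathbb E[\xi_j|W_j,Y_j]=0,\qquad \mathbb E[\xi_jZ_j]=2\mathbb P(A_j),\qquad \mathbb E\xi_j^2\le72 .$$

The inputs that produce a given transcript form a product set in $(X,Y)$. Hence $Y_{\le j}$ and $X_{>j}$ are independent given $(W_j,X_j)$. Likewise, $X_{\ge j}$ and $Y_{<j}$ are independent given $(W_j,Y_j)$. It follows that
$$\mathbb E[\xi_j\mid\Pi,X,Y_{>j}]=0,\qquad \mathbb E[\xi_j\mid\Pi,X_{<j},Y]=0 .$$
The first identity makes $\xi_j$ orthogonal to $\hat\Theta$, and to $Z_k$ and $\xi_k$ for $k>j$. The second makes it orthogonal to $Z_k$ for $k<j$. With $\xi=\sum_j\xi_j$, we obtain
$$42\sqrt h\ \mathbb E[(\Theta-\hat\Theta)\xi]=2\sum_j\mathbb P(A_j)\ge h,\qquad \mathbb E\xi^2\le72h .$$
The Cauchy–Schwarz inequality gives $\mathbb E(\Theta-\hat\Theta)^2\ge1/(72\cdot42^2)$.

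*Step 3: conditioning.* Clipping $\hat\Theta$ to $[-1,1]$ cannot increase its error under $\mathcal D_h$, so assume $|\hat\Theta|\le1$. The $Z_j$ are independent uniform signs, so $\mathbb E\Theta^4\le3/42^4$.

On $\{|\Theta|>1\}$ we have $(\Theta-\hat\Theta)^2\le4\Theta^4$. This event therefore contributes at most $12/42^4\le1/(144\cdot42^2)$ to the mean square error. On its complement, $(\Theta-\hat\Theta)^2\le2|\Theta-\hat\Theta|$. The lemma follows with $c_1=1/(288\cdot42^2)$.
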